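# How Far Can an Unmatched Force Push $\mathcal L_1$Quad? Sharp Damping Thresholds under Fast Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal L_1$Quad architecture of Wu et al. cancels a disturbing force only along the thrust axis. Its certified tracking tube grows at least in proportion to the remaining, unmatched force, however fast the adaptation. We ask whether the true tube grows in this way. With scalar position gains $k_p,k_v$, exact state measurements and unsaturated inputs, the answer depends on $q=k_v^2/(mk_p)$. Starting from hover, and in the limit of fast adaptation, the worst-case position error under forces bounded by $\Delta>mg$ has order $\Delta$ if $q<1$, has order $\sqrt\Delta$ if $q=1$, and is bounded independently of $\Delta$ if $q>1$. It equals $mg/k_p$ if and only if $q\ge(1+\sqrt5)/2$. For $q>1$ we also prove transient tracking bounds at finite bandwidth and sampling time. The results cover two moment laws on SE(3). One is the geometric law with exact feedforward, started from zero attitude error and considered while it is defined. The other is a pointing law without feedforward, whose bandwidth also grows in the limit.

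## I. INTRODUCTION

A motion planner needs to know how far a disturbance can move a quadrotor from its path. The difficulty is that thrust acts along one body axis. A force along this axis is *matched* and can be cancelled directly, while a perpendicular force is *unmatched*.

The $\mathcal L_1$Quad architecture [1] adds an $\mathcal L_1$ adaptive controller [2] to the geometric controller of [3] and compensates for matched uncertainties only. Its analysis requires the tube radius to exceed a fixed multiple of the bound on the unmatched force [1, Assumption 2]. Faster filtering and sampling do not relax this requirement.

Related work treats unmatched forces similarly. In integral sliding mode control, cancellation by orthogonal projection is known not to amplify the remaining disturbance [4], [5]. The recent analysis of cascaded geometric control in [6] yields a tube proportional to the disturbance bound. The authors of [7] report an error floor on the unmatched axes of a quadrotor. Bounds that do not depend on the disturbance size are known for funnel control [8] and, asymptotically, for deadzone-adapted control [9]. Those designs raise a feedback gain in response to the tracking error.

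In this paper, we determine how the true tube of $\mathcal L_1$Quad depends on the force, with the position gains held fixed. The geometric controller points the thrust axis along the commanded force, and the augmentation removes the disturbance along that axis. What remains is perpendicular to the commanded force. With enough damping, the velocity gradient of a Lyapunov function can be chosen parallel to the commanded force, and the remainder then drops out of the derivative. This use of a Lyapunov gradient is related to min-max control [10] and to positive realness [11].

The contributions are of two kinds, both under the assumptions of Sections II–IV.

i) For performance guarantees, we remove the restriction on the unmatched force when the damping ratio of the position loop exceeds $1/2$. The force then enters only through a remainder that vanishes as the inner loops become fast. No bound on its derivatives is used.

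ii) For performance limits, we show that this threshold is sharp at hover and find the growth rates at and below it. We also find the exact damping at which the limiting radius becomes $mg/k_p$. To our knowledge, neither threshold has been identified before.

Sections II–IV describe the closed loop. Section V states the results, Section VI discusses tuning, and Section VII concludes. Proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $e_1,e_2,e_3$ for the north-east-down basis, and $\varphi=(1+\sqrt5)/2$. The matrix $\Omega^\wedge$ represents the cross product with $\Omega$, and $\vee$ is the inverse of $\wedge$.

## II. QUADROTOR DYNAMICS AND GEOMETRIC CONTROLLER

Let $b=Re_3$. With thrust $f$, moment $M$, unknown force $F$ and unknown moment $\sigma_M$, the dynamics are
$$
\begin{aligned}
\dot p&=v, & m\dot v&=mge_3-fb+F,\\
\dot R&=R\Omega^\wedge, & J\dot\Omega&=M+\sigma_M-\Omega\times J\Omega .
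\end{aligned}\tag{1}
$$
As in [1], the state is measured exactly and the inputs are unconstrained. For a reference $p_d$ and scalar gains $k_p,k_v>0$, let $e_p=p-p_d$ and
$$
a=m(ge_3-\ddot p_d),\qquad y=k_pe_p+k_v\dot e_p+a,\qquad n=y/|y| .
$$
The commanded force is $-y$, and the baseline thrust is $f_b=y\cdot b$. We consider two baseline moments.

**Law A** is the one analyzed in [1], [3]:
$$
M_b=-K_Re_R-K_\Omega e_\Omega+\Omega\times J\Omega-J(\Omega^\wedge R^\top R_d\Omega_d-R^\top R_d\dot\Omega_d).
$$
Here $K_R,K_\Omega$ are symmetric positive definite, and $R_d$ is determined by $R_de_3=n$ and a desired heading. Moreover, $\dot R_d=R_d\Omega_d^\wedge$, $e_R=\frac12(R_d^\top R-R^\top R_d)^\vee$ and $e_\Omega=\Omega-R^\top R_d\Omega_d$.

Law A needs exact acceleration and jerk [6]. It is also undefined when $y$ vanishes or is parallel to the heading. We therefore treat a second law that has neither restriction.

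**Law B** is the standard pointing law [12] with bandwidth $\nu$:
$$
M_b=\Omega\times J\Omega+J(\nu^2e_3\times R^\top n-2\nu\Omega).
$$
At $y=0$ we allow $n$ to be any vector in the closed unit ball, which includes all Filippov solutions.

From now on, force is measured in units of $mg$, length in units of $mg/k_p$, and time in units of $k_v/k_p$. Then $k_p=k_v=mg=1$ and $m=1/q$, where in the original units
$$
q=\frac{k_v^2}{mk_p}.
$$
The damping ratio of the position loop is $\sqrt q/2$. *Hover* means that $p_d$ is constant, so that $a=e_3$.

## III. UNCERTAINTY CHARACTERIZATION

The uncertainties may depend on time and state. We use only their values along a solution.

**Assumption 1.** The signals $F$ and $\sigma_M$ are measurable, with $|F|\le\Delta$ and $|J^{-1}\sigma_M|\le\Delta_M$. The function $a$ is continuously differentiable, and $\bar a=\sup_t(|a|+|\dot a|)<\infty$.

**Assumption 2.** Under Law A, $R(0)=R_d(0)$ and $e_\Omega(0)=0$. Solutions are considered on intervals $[0,T]$ on which $R_d$ is defined and $\Omega_d$ is absolutely continuous. Under Law B, $|\Omega(0)|\le\nu$, and the initial attitude and the interval are arbitrary.

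No relation between $\Delta$ and the tube radius is assumed.

## IV. $\mathcal L_1$ ADAPTIVE AUGMENTATION

We use the augmentation of [1]. Its predictor for $(v,\Omega)$ has an error $\tilde z$ that satisfies
$$
\dot{\tilde z}=A_s\tilde z+h-\varsigma,\qquad \tilde z(0)=0,\qquad \varsigma=(F/m,\,J^{-1}\sigma_M),\tag{2}
$$
where $A_s$ is diagonal and Hurwitz. On $S_i=[iT_s,(i+1)T_s)$, the adaptation law is
$$
h=(h_v,h_\Omega)=-(\exp(A_sT_s)-I)^{-1}A_s\exp(A_sT_s)\,\tilde z(iT_s).\tag{3}
$$
The inputs are $f=f_b+f_{ad}$ and $M=M_b+M_{ad}$. The adaptive terms start at zero and satisfy
$$
\dot f_{ad}=\omega\big(m\,b(iT_s)\cdot h_v-f_{ad}\big),\qquad
\dot M_{ad}=-\omega(Jh_\Omega+M_{ad})\quad\text{on }S_i .\tag{4}
$$
The estimate of the unmatched force is not used.

Set $\epsilon=1/\omega+T_s$ under Law A and $\epsilon=1/\omega+T_s+1/\nu$ under Law B. No relation among $\omega$, $T_s$ and $\nu$ is required.

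## V. PERFORMANCE ANALYSIS

All statements concern (1)–(4) with either law, under Assumptions 1 and 2, and with $\epsilon\le\epsilon_0\le1$. The positive constants $\epsilon_0,c,C$ depend only on $q,A_s,\Delta_M,J,K_R,K_\Omega$. In particular, they do not depend on $\Delta$, the reference or the horizon.

Let $x=e_p+a$, $y_\perp=y-(y\cdot b)b$ and $P=I-nn^\top$. The translational dynamics are exactly
$$
\dot e_p=y-x,\qquad \dot y=(1-q)y-x+qa+\dot a+qd,\tag{5}
$$
where $d=y_\perp+F-f_{ad}b$. For a solution on $[0,T]$, define
$$
V=|e_p|^2+|y|^2,\qquad L=\Delta+\bar a+\sqrt{V(0)},\qquad \Lambda=\Delta+\bar a+\max_{[0,T]}\sqrt V .
$$

**Proposition 1.** There is an absolutely continuous unit vector $\tilde b$ with $|b-\tilde b|\le C\epsilon$ such that, on every interval $\mathcal I\subset[0,T]$ of length at most 3,
$$
\int_{\mathcal I}|y_\perp|\,dt\le C\epsilon\Lambda,\qquad \int_{\mathcal I}|y|\,|\dot{\tilde b}|\,dt\le C\Lambda .
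$$
Under Law A, we also have $|e_R|+|e_\Omega|\le C\epsilon$.

The next result shows that $d$ acts like $PF$ in an integrated sense.

**Proposition 2.** Let $\mathcal I\subset[0,T]$ be an interval of length at most 1. Let $\psi$ be absolutely continuous, with $|\psi|\le|y|$ and $|\dot\psi|\le|\dot y|$ on $\mathcal I$. Then
$$
\Big|\int_{\mathcal I}\psi\cdot(d-PF)\,dt\Big|\le C\epsilon\Lambda^2 .
$$
In particular, $|\int_{\mathcal I}y\cdot d\,dt|\le C\epsilon\Lambda^2$.

We can now state the performance bounds.

**Theorem 1.** Let $q>1$.

(a) Put $\gamma=\min\{1,q-1\}$ and
$$
\bar V=\frac1\gamma\sup_t\Big(|a|^2+\frac{|(q-1)a+\dot a|^2}{q-1}\Big).
$$
Then
$$
V(t)\le\bar V+\exp(-\gamma t)\,(V(0)-\bar V)+C\epsilon L^2 .
$$

(b) Suppose that $q>\varphi$, or that $q=\varphi$ and $\dot a\equiv0$. Put $W=|e_p|^2+|y|^2/q$ and
$$
\bar W=\sup_t\Big(|a|^2+\frac{|\dot a|^2}{q^2-q-1}\Big),
$$
reading $0/0$ as $0$. Then
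$$
W(t)\le\bar W+\exp(-t)\,(W(0)-\bar W)+C\epsilon L^2 .
$$

(c) Consider hover with $e_p(0)=\dot e_p(0)=0$ and $q\ge3/2$. Let $\alpha\ge1$ solve $\alpha+1/\alpha=2q-1$, and put $\ell=q/\alpha$. Then
$$
|e_p(t)+(1-\ell)e_3|^2\le\ell^2+C\epsilon(1+\Delta)^2 .
$$

**Remark 1.** The force may grow arbitrarily fast with the translational error. Suppose that $|F|\le\mu(V)$ for a nondecreasing function $\mu$. Put $V_1=\max\{V(0),\bar V\}+1$ and $\Delta=\mu(V_1)$, and choose $\epsilon\le\epsilon_0$ with $C\epsilon L^2<1$. Applying (a) up to the first time at which $V=V_1$ shows that no such time exists.

**Remark 2.** Under Law A, Theorem 1 remains true for the nonnegative thrust $f=\max\{0,f_b+f_{ad}\}$, provided that the predictor uses the applied thrust. Indeed, $y\cdot b\ge0$ for small $\epsilon$. The added thrust therefore lies in $[0,\Delta]$ and contributes a nonpositive term to $y\cdot d$, which the proof can discard.

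To study sharpness, consider hover with heading $e_1$, starting from $e_p=\dot e_p=\Omega=0$ and $R=I$. Let $\rho(\Delta)$ be the supremum of $|e_p(t)|$ over all admissible uncertainties, solutions and times. Define
$$
\underline\rho(\Delta)=\liminf_{\epsilon\to0}\rho(\Delta),\qquad \overline\rho(\Delta)=\limsup_{\epsilon\to0}\rho(\Delta).
$$
We call (5) with $a=e_3$ and $d=PF$ the *limit system*.

**Proposition 3.** Let $(e_p^*,y^*)$ solve the limit system on $[0,T]$ from $(0,e_3)$, with a measurable force $|F|\le\Delta$. If $y^*$ never meets the line $\mathbb Re_1$, then $\underline\rho(\Delta)\ge\max_{[0,T]}|e_p^*|$.

**Theorem 2.** For every $\Delta>1$, the following bounds hold.

| Damping | Limiting radius, in units of $mg/k_p$ |
|---|---|
| $0<q<1$ | $c\Delta\le\underline\rho\le\overline\rho\le C\Delta$ |
| $q=1$ | $c\sqrt\Delta\le\underline\rho\le\overline\rho\le C\sqrt\Delta$ |
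| $1<q<\varphi$ | $1<\underline\rho\le\overline\rho\le\sqrt{q/(q-1)}$ |
| $q\ge\varphi$ | $\underline\rho=\overline\rho=1$ |

**Remark 3.** The limit is taken at fixed $\Delta$. At fixed $\epsilon$ and $q>1$, Theorem 1 gives $\rho(\Delta)\le C(1+\sqrt\epsilon\,\Delta)$. The augmentation is essential: without it, a constant vertical force $\Delta$ produces the steady error $\Delta$ for every $q$.

## VI. DISCUSSION

The radius $mg/k_p$ has a geometric explanation. At an equilibrium of the limit system, $e_p=PF$ is perpendicular to $y=e_p+e_3$. By Thales' theorem, $e_p$ lies on the sphere whose diameter joins the set point to the point $mg/k_p$ above it. For $q\ge\varphi$, no time-varying force can produce an error longer than this diameter. As $q\to\infty$, the ball in Theorem 1(c) shrinks to the ball bounded by this sphere.

The condition $q>1$ is strict positive realness of $q(s+1)/(s^2+qs+q)$, the transfer function from $d$ to $y-a$. For $q<1$, a rotating unmatched force can pump the position loop.

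The vehicle in [1] was flown with diagonal gains whose axis-wise values of $q$ are about $0.26$, $0.09$ and $0.13$. For its mass of $0.62$ kg and $k_p=15$ N/m, our two thresholds are $k_v\approx3.05$ and $3.88$ N·s/m. Above the second, the limiting radius is about $0.41$ m for every force bound exceeding the weight. At critical damping, $q=4$, Theorem 1(c) bounds the limiting loss of altitude by $(2\ell-1)mg/k_p\approx0.07$ m.

## VII. CONCLUSION

In the fast limit, and under the stated assumptions, the hover tube of $\mathcal L_1$Quad is bounded uniformly in the force exactly when the damping ratio exceeds $1/2$. For force bounds above the weight, its radius is $mg/k_p$ exactly when the damping ratio is at least $\sqrt\varphi/2\approx0.636$.

The analysis omits sensor noise, motor dynamics and upper actuator limits. The remainder constants have not been evaluated, and we report no experiments. Quantifying these effects is the next step toward using the bounds in a planner.

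## APPENDIX A: PROOF OF PROPOSITION 1

*The estimator.* Integrating (2) with (3) gives $h=0$ on $S_0$. On $S_i$ with $i\ge1$, it gives
$$
h=\frac1{T_s}\int_{S_{i-1}}\mathcal K(iT_s-\tau)\,\varsigma(\tau)\,d\tau .\tag{6}
$$
The kernel $\mathcal K(\tau)$ is diagonal. For an entry $-\lambda$ of $A_s$ and $0\le\tau\le T_s$, its entry is
$$
\frac{\lambda T_s\exp(-\lambda\tau)}{\exp(\lambda T_s)-1}\in[\exp(-2\lambda T_s),1].
$$
Thus $\|\mathcal K\|\le1$ and $\|I-\mathcal K\|\le CT_s$.

Let $(u,\hat u,u_f,U)$ denote either
$$
(b\cdot F,\ m\,b(iT_s)\cdot h_v,\ f_{ad},\ \Delta)\quad\text{or}\quad(J^{-1}\sigma_M,\ h_\Omega,\ -J^{-1}M_{ad},\ \Delta_M).
$$
In both cases $\dot u_f=\omega(\hat u-u_f)$ and $|u|,|\hat u|,|u_f|\le U$. On $S_i$, let $\bar u$ be the mean of $u$ over $S_{i-1}$, taking $u=0$ at negative times. Then
$$
u-u_f=\dot\eta+\beta,\qquad \eta=\frac{u_f}{\omega}+\int_0^t(u-\bar u),\qquad\beta=\bar u-\hat u .\tag{7}
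$$
At $t=(i+\lambda)T_s$ with $0\le\lambda<1$, the integral equals $\int_{iT_s}^tu+(1-\lambda)\int_{S_{i-1}}u$. Hence $|\eta|\le\epsilon U$, and also $|\dot\eta|\le4U$. In the moment channel, (6) gives $|\beta|\le CT_s$. Finally, $|d|\le|y|+2\Delta$, so (5) gives
$$
|\dot y|+|\ddot e_p|\le C\Lambda .\tag{8}
$$

*Law A.* With $Q=R_d^\top R$, and with $\eta,\beta$ from the moment channel,
$$
\dot Q=Qe_\Omega^\wedge,\qquad \dot e_\Omega=-J^{-1}(K_Re_R+K_\Omega e_\Omega)+\dot\eta+\beta .
$$
In the variables $(Q,e_\Omega-\eta)$, this is an $O(\epsilon)$ perturbation of a smooth autonomous system started at its equilibrium. The linearization $J\ddot\xi+K_\Omega\dot\xi+K_R\xi=0$ is exponentially stable. A quadratic Lyapunov function in local coordinates therefore gives $\|Q-I\|+|e_\Omega|\le C\epsilon$ for small $\epsilon$.

Take $\tilde b=n$. The claims follow from $|y_\perp|\le|y||b-n|$, from $|y||\dot n|\le|\dot y|$, and from (8).

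*Law B.* Take $\tilde b=b$, and put $w=R\Omega/\nu$, $s=b\times n$ and $\chi=2w-s$. Then
$$
\dot b=\nu w\times b,\qquad |\dot w+\nu\chi|\le2\Delta_M/\nu .
$$
For small $\epsilon$ we have $\nu^2\ge2\Delta_M$, so the set $|w|\le1$ is invariant.

Where $y\neq0$, let $\theta\in[0,\pi]$ be the angle between $b$ and $n$. Using $w=(\chi+s)/2$ and $|\dot s|\le\nu|w|+|\dot n|$, we obtain almost everywhere
$$
\frac{d}{dt}|\chi|\le-\frac{3\nu}2|\chi|+\frac\nu2|s|+|\dot n|+\frac{4\Delta_M}\nu .
$$
Next, $\frac d{dt}\cos\theta=\nu w\cdot s+b\cdot\dot n$, with $|s|=\sin\theta$ and $|b\cdot\dot n|\le|s||\dot n|$. Hence
$$
\dot\theta\le\frac\nu2(|\chi|-|s|)+|\dot n| .
$$
This also holds almost everywhere on $\{\theta\in\{0,\pi\}\}$, where $\dot\theta=0$ almost everywhere and $s=0$.

Define $\Gamma=|y|(2\theta+|\chi|)$, with $\Gamma=0$ at $y=0$. This is a locally Lipschitz function of $(y,b,w)$, and $0\le\Gamma\le(2\pi+3)\Lambda$. Since $|y||\dot n|\le|\dot y|$,
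$$
\dot\Gamma\le-\frac\nu2|y|(|\chi|+|s|)+(2\pi+6)|\dot y|+\frac{4\Delta_M}{\nu}|y| .
$$
The inequality remains valid on $\{y=0\}$, where $\dot\Gamma=0$ almost everywhere. Integration and (8) give $\nu\int_{\mathcal I}|y|(|\chi|+|s|)\le C\Lambda$. Both claims follow, because $|y_\perp|=|y||s|$ and $|\dot b|\le\nu(|\chi|+|s|)/2$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

Times at which $y=0$ contribute nothing, since $\psi=0$ there. With $\eta,\beta$ from the thrust channel of (7),
$$
d-PF=y_\perp+(nn^\top-bb^\top)F+\dot\eta\,b+\beta b .
$$
We have $|y|\,\|nn^\top-bb^\top\|=|y_\perp|$. The first two terms therefore contribute at most $2\Lambda\int_{\mathcal I}|y_\perp|\le C\epsilon\Lambda^2$.

In the third term, replacing $b$ by $\tilde b$ costs at most $C\epsilon\Lambda^2$. Integration by parts then gives
$$
\Big|\int_{\mathcal I}\dot\eta\,\psi\cdot\tilde b\Big|\le\epsilon\Delta\Big(2\Lambda+\int_{\mathcal I}\big(|\dot y|+|y||\dot{\tilde b}|\big)\Big)\le C\epsilon\Lambda^2 .
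$$

For the fourth term, $\beta=0$ on $S_0$. Let $t\in S_i$ with $i\ge1$, and let $o_i\le2$ be the diameter of $\tilde b(S_{i-1})$. By (6), $|\beta(t)|\le\Delta(o_i+C\epsilon)$. By (8), $|y(t)|\le\inf_{S_{i-1}}|y|+CT_s\Lambda$, and hence
$$
|y(t)|\,o_i\le\int_{S_{i-1}}|y||\dot{\tilde b}|+CT_s\Lambda .
$$
The intervals $S_{i-1}$ that occur for $t\in\mathcal I$ lie in one interval of length at most 3. Proposition 1 now yields
$$
\int_{\mathcal I}|y||\beta|\le C\epsilon\Lambda^2+C\Delta T_s\Lambda\le C\epsilon\Lambda^2 .
$$
For the last assertion, take $\psi=y$ and use $y\cdot PF=0$. ∎

## APPENDIX C: PROOF OF THEOREM 1

Proposition 2 gives $|\int_\tau^ty\cdot d|\le C\epsilon\Lambda^2(1+t-\tau)$. Integration by parts then gives, for $\lambda\in\{\gamma,1\}$,
$$
\Big|\int_0^t\exp(-\lambda(t-\tau))\,y\cdot d\;d\tau\Big|\le C\epsilon\Lambda^2 .\tag{9}
$$

(a) For every $q>0$, (5) implies
$$
\dot V=-2|e_p|^2-2e_p\cdot a-2(q-1)|y|^2+2y\cdot\big((q-1)a+\dot a\big)+2q\,y\cdot d .\tag{10}
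$$
For $q>1$, Young's inequality gives $\dot V\le-\gamma(V-\bar V)+2q\,y\cdot d$. By (9), claim (a) holds with $\Lambda$ in place of $L$. It follows that $\Lambda^2\le CL^2+C\epsilon\Lambda^2$. Thus $\Lambda\le CL$ for small $\epsilon_0$, which proves (a).

(b) Differentiating $W$ and completing a square gives
$$
\dot W+W=|a|^2+\frac2q\,y\cdot\dot a-\frac{q^2-q-1}{q^2}|y|^2-\Big|x-\frac{q-1}q\,y\Big|^2+2\,y\cdot d .
$$
The right side is at most $\bar W+2\,y\cdot d$. Apply (9) and $\Lambda\le CL$.

(c) Let $E=|y|^2+\alpha|x|^2-2q\,e_3\cdot x$. Since $2q-3=(\alpha-1)^2/\alpha$, (5) gives
$$
\dot E+E=-\alpha\,|x-(1-1/\alpha)y|^2+2q\,y\cdot d .
$$
Also $E(0)=1+\alpha-2q=-1/\alpha$. Hence $E\le C\epsilon(1+\Delta)^2$ by (9). The claim follows from $E=|y|^2+\alpha(|x-\ell e_3|^2-\ell^2)$. ∎

## APPENDIX D: PROOF OF PROPOSITION 3

Away from $y=0$, the limit system is locally Lipschitz in the state and affine in $F$. We may therefore replace $F$ by a smooth $L^1$ approximation that has the same bound and vanishes near $t=0$. This changes the solution arbitrarily little. Let $2\delta>0$ be the least distance from $y^*$ to $\mathbb Re_1$.

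Apply this force, with $\sigma_M=0$, to the full closed loop. Consider the time during which $(e_p,y)$ stays within $\delta$ of $(e_p^*,y^*)$. Then $|y|\ge\delta$, and $\Lambda$ is bounded independently of $\epsilon$.

Both laws are well defined during this time. For Law A, $\dot y$ and $\ddot y$ are determined by the state, the held estimate and $F,\dot F$, and do not involve $M$. Moreover, $e_\Omega(0)=0$, and $\Omega$ remains bounded by (8) and Proposition 1. Thus the solution can be continued.

Proposition 2, with constant vectors $\psi$ of length $\delta$, gives $\int_0^t(d-PF)=O(\epsilon)$ uniformly in $t$. By Gronwall's inequality, $(e_p,y)-(e_p^*,y^*)=O(\epsilon)$. For small $\epsilon$, the solution therefore stays in the neighborhood up to time $T$, and it converges uniformly as $\epsilon\to0$. ∎

## APPENDIX E: PROOF OF THEOREM 2

### 1) Upper bounds

For $q>1$, use Theorem 1 with $V(0)=1$, $W(0)=1/q$ and $\bar W=1$. If $1<q<\varphi$, then $\bar V=q/(q-1)$.

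For $q<1$, the system $\ddot e_p+q\dot e_p+qe_p=qd$ is exponentially stable, and $|d|\le|y_\perp|+2\Delta$. Proposition 1 gives $\Lambda\le C(\Delta+\epsilon\Lambda)$. Hence $\Lambda\le C\Delta$ for small $\epsilon$.

For $q=1$, (10) gives $\dot V\le1-|e_p|^2+2\,y\cdot d$. With $\Theta=1+C\epsilon\Lambda^2$, we obtain
$$
V(t)-V(\tau)+\int_\tau^t|e_p|^2\le\Theta\qquad(0\le t-\tau\le1).
$$
Let $V$ attain its maximum $V^*$ on $[0,T]$ at $t^*$. If $t^*\le1$, then $V^*\le1+\Theta$. Otherwise, on $[t^*-1,t^*]$ we have $V\ge V^*-\Theta$ and $\int|e_p|^2\le\Theta$. The standard interpolation inequality on a unit interval, together with (8), gives
$$
\|\dot e_p\|_{L^2}^2\le C\big(\|e_p\|_{L^2}\|\ddot e_p\|_{L^2}+\|e_p\|_{L^2}^2\big)\le C(\sqrt\Theta\,\Lambda+\Theta).
$$
Since $y=e_p+\dot e_p+e_3$, in both cases
$$
V^*\le C(\Theta+\sqrt\Theta\,\Lambda)\le C(\Lambda+\sqrt\epsilon\,\Lambda^2).
$$
Substituting $\Lambda=\Delta+1+\sqrt{V^*}$ and absorbing terms gives $V^*\le C(\Delta+\sqrt\epsilon\,\Delta^2)$ for small $\epsilon$.

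### 2) Planar solutions of the limit system

Choose a continuous, piecewise smooth angle $\vartheta$ with $\vartheta(0)=0$, and put $n=\cos\vartheta\,e_3+\sin\vartheta\,e_2$. Solve
$$
\dot x=rn-x,\qquad \dot r=(1-q)r+n\cdot(qe_3-x),\tag{11}
$$
from $x(0)=e_3$ and $r(0)=1$. While $r>0$, the pair $(e_p,y)=(x-e_3,rn)$ solves the limit system with the purely unmatched force given by
$$
qF=r\dot n+P(x-qe_3).\tag{12}
$$
By Proposition 3, it suffices to construct such solutions on finite intervals.

### 3) The bound $\underline\rho\ge1$

Increase $\vartheta$ slowly to $\vartheta_1<\pi/2$ and then hold it. In the frame rotating with $n$, the frozen system (11) has a constant matrix with the Hurwitz characteristic polynomial $(s+1)(s^2+qs+q)$. Its equilibrium is $r=\cos\vartheta$, $x=n\cos\vartheta$.

The solution stays within $O(\sup|\dot\vartheta|)$ of this equilibrium and converges to it once $\vartheta$ is held. For a slow enough tilt, $r>0$ and $|F|\le\sin\vartheta_1+O(\sup|\dot\vartheta|)<1$. The limiting error is $\sin\vartheta_1$, which can be arbitrarily close to 1.

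### 4) The bound $\underline\rho>1$ for $q<\varphi$

Let $r_0$ be smooth and positive on $[0,T]$, and equal to 1 near $t=0$. Define $\xi,\kappa,\zeta$ by
$$
\dot\xi=r_0-\xi,\qquad q\kappa=\dot r_0+(q-1)r_0+\xi,\qquad \dot\zeta=r_0\kappa-\zeta,
$$
with $\xi(0)=\zeta(0)=1$. Then $\kappa(0)=1$. The quantity $E_0=r_0^2+q(\xi^2-2\zeta)$ satisfies $E_0(0)=1-q$ and
$$
\dot E_0+E_0=-(2q-3)r_0^2+2(q-1)r_0\xi-q\xi^2 .\tag{13}
$$
With this initial value, (13) defines $E_0(T)$ as a continuous functional of $r_0\in L^2[0,T]$.

For $r_0=\varphi^2\exp(\varphi t)$ we have $\xi=\exp(\varphi t)$, and the right side of (13) equals
$$
(\varphi-q)(4\varphi+3)\exp(2\varphi t).
$$
The functional is therefore positive for large $T$. Approximate this $r_0$ in $L^2$ by smooth positive functions that equal 1 near $0$ and whose values at $T$ tend to zero. We obtain an admissible $r_0$ with $\xi(T)^2-2\zeta(T)>0$.

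For small $\delta>0$, start (11) at the equilibrium with $\cos\vartheta_1=\delta$, and use
$$
n=\sqrt{1-\delta^2\kappa^2}\,e_2+\delta\kappa\,e_3 .
$$
The equations and initial values for $(r/\delta,\,x_2/\delta,\,x_3/\delta^2)$ differ by $O(\delta^2)$ from those for $(r_0,\xi,\zeta)$. Thus $r>0$ on $[0,T]$, and
$$
|e_p(T)|^2=1-2x_3+|x|^2=1+\delta^2\big(\xi(T)^2-2\zeta(T)\big)+O(\delta^4)>1 .
$$
By (12), $|F|\le1+O(\delta)<\Delta$. Step 3 brings the state arbitrarily close to the required equilibrium, so these strict inequalities persist for a solution that starts at hover.

### 5) From large $r$ to a large position error

Suppose that $r$ first reaches a value $r_1\ge1$. At that time $|x|\le r_1$, by (11). Freeze $n$. Then $Px$ decays, so $q|F|\le r_1+q$ from then on.

For one time unit, $|\dot r|\le Cr_1$. Hence $r\ge r_1/2$ for a time $t_1>0$ that depends only on $q$. Integrating $\frac d{dt}(n\cdot x)+n\cdot x=r$ over this time gives $(2+t_1)\max|x|\ge t_1r_1/2$. Therefore
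$$
\max|e_p|\ge cr_1-1 .\tag{14}
$$
By Step 3, the two remaining lower bounds need only be proved for large $\Delta$. We identify the plane with $\mathbb C$ by $e_3=1$ and $e_2=j$.

### 6) The case $q<1$

Take $\vartheta=Nt$, where $N\ge8$ and $1/(1+N^2)<1-q$. With $Z=\exp(-jNt)\,x$, system (11) becomes
$$
\dot Z=r-(1+jN)Z,\qquad \dot r=(1-q)r-\operatorname{Re}Z+q\cos Nt .
$$
Define $\tilde r=r-\frac qN\sin Nt-\operatorname{Re}\frac Z{1+jN}$. Then
$$
\dot{\tilde r}=\Big(1-q-\frac1{1+N^2}\Big)r .
$$

Let $r^*(t)=\max_{[0,t]}r\ge1$. While $r>0$, the function $\tilde r$ increases, $|Z|\le r^*$, and $|r-\tilde r|\le r^*/4$. It follows that $\tilde r\ge3r^*/4$ and $r\ge r^*/2$. Thus $r$ remains positive and tends to infinity.

By (12), $q|F|\le(N+2)r^*$. Apply (14) with $r_1=q\Delta/(N+2)$.

### 7) The case $q=1$

For a large constant $N$, choose
$$
\dot\vartheta=\frac{Nr}{1+\cos\vartheta/(2r)} .
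$$
Consider the maximal interval on which $r>3/4$ and $|e_p|<2$. There $|\dot r|=|n\cdot e_p|\le2$, and
$$
rn-\frac14=\frac{\dot\vartheta}N\Big(1+\frac{\cos\vartheta}{2r}\Big)\Big(\exp(j\vartheta)-\frac1{4r}\Big).
$$
The product of the two brackets has zero mean in $\vartheta$. It therefore equals $\partial_\vartheta H$, where $H$ is a polynomial in $\exp(\pm j\vartheta)$ and $1/r$. Thus $H$ is bounded, and
$$
\dot e_p+e_p=-\frac34+\frac1N\frac{dH}{dt}+O(1/N),
$$
with absolute constants. Hence $e_p=-u+O(1/N)$ uniformly in time, where $u=\frac34(1-\exp(-t))$.

By (10), $\frac d{dt}(r^2+|e_p|^2)=2u(1-u)+O(1/N)$. Since $\frac d{dt}u^2=2u(\frac34-u)$, integration gives
$$
r^2=1+\frac12\int_0^tu+O\Big(\frac{1+t}N\Big).
$$
The main term is at least $\max\{1,\frac38(1+t)\}$. For large $N$, it follows that $r^2$ is at least three quarters of the main term and that $|e_p|\le1$. The interval is therefore unbounded, and $r\to\infty$.

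By (12), $|F|\le3Nr^2+2$. Applying (14) with $r_1=\sqrt{(\Delta-2)/(3N)}$ gives $\underline\rho\ge c\sqrt\Delta$. ∎
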